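\documentclass[11pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[A short proof of the iMuon rates]{iMuon by Reflection:\\ A Short Proof of the Convergence Rates}
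\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Intrinsic Muon (iMuon) minimizes a function on a Riemannian matrix manifold by calling a linear maximization oracle (LMO) on each tangent space. Li et al.\ proved that it reaches stationarity at rate $O(1/\sqrt T)$ in the dual of any unitarily invariant norm. However, their proof first solves the LMO, which takes von Neumann's trace inequality, a reduction to singular values, and a symmetrization over ties. We replace these steps with one observation: the maximizer of least Frobenius norm is unique, so it is fixed by the reflections that fix the gradient. This places it in the scaled tangent space, and a single summation then gives the constant-step, decaying-step, and stochastic rates with the original hypotheses and constants. The only matrix theory used is the existence of the singular value decomposition. The closed form of the LMO follows as a corollary.
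\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Muon and its relatives choose each step by maximizing a linear function over a matrix-norm ball~\cite{bernstein,jordan,pethick}. In Euclidean space their analysis is short, because the maximum equals the dual norm of the gradient by definition. Li et al.~\cite{imuon} carry this linear maximization oracle (LMO) to Riemannian matrix manifolds. Their main theorem~\cite[Theorem~5.3]{imuon} says that the resulting method, iMuon, drives the dual norm of the scaled gradient to zero at rate $O(1/\sqrt T)$. They also prove a stochastic version~\cite[Theorem~5.7]{imuon}.

On a manifold, however, the oracle searches only a subspace, while the dual norm is a maximum over all matrices. To show that nothing is lost, one needs an unconstrained maximizer that lies in the subspace. There are two obstacles:
\begin{itemize}[leftmargin=0.3in]
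\item \textbf{(O1) Alignment.} The maximizer should have the singular vectors of the gradient. In~\cite{imuon} this comes from von Neumann's trace inequality, which leads to a vector problem.
\item \textbf{(O2) Ties.} When singular values repeat, as they always do for nonzero skew-symmetric matrices, an aligned maximizer can still leave the subspace. In~\cite{imuon} this is repaired by averaging the vector solution over permutations.
\end{itemize}

In this paper, we remove both obstacles by taking the \emph{shortest} maximizer. Our contributions are:
\begin{itemize}[leftmargin=0.3in]
\item \textbf{One reflection identity for (O1) and (O2) (Section~\ref{sec:lmo}).} If $H$ is the scaled gradient and $W$ the shortest maximizer, then $Wv$ is a multiple of $Hv$ for every eigenvector $v$ of $H^\top H$. This gives alignment, ties, and null directions together. No trace inequality, vector problem, or averaging enters the convergence proof.
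\item \textbf{One check for four manifolds (Section~\ref{sec:manifolds}).} The triangle inequality verifies the structural hypothesis on the fixed-rank, SPD, Stiefel, and Grassmann manifolds, without eigendecompositions or Schur forms.
\item \textbf{One summation for three rates (Section~\ref{sec:convergence}).} The three bounds of~\cite{imuon} are cases of a single inequality.
\end{itemize}
The complete proof of both theorems consists of Appendices~\ref{app:shortest} and~\ref{app:rates}. It invokes no result of~\cite{imuon}.

\section{Background and related work}\label{sec:background}

We fix notation (Section~\ref{sec:notation}) and then describe the nearest convergence results (Section~\ref{sec:muon}) and the origins of the matrix argument (Section~\ref{sec:symmetry}).

\subsection{Riemannian optimization on matrix manifolds}\label{sec:notation}
Let $f$ be a smooth function on a Riemannian matrix manifold $\M$ of positive dimension, with $f^*=\inf f>-\infty$. Tangent vectors are matrices or tuples of matrices, and $\inner{\cdot}{\cdot}$ is the Frobenius inner product. The metric is $g_x(\xi,\zeta)=\inner{G_x\xi}{\zeta}$, where $G_x$ is self-adjoint and positive definite on $T_x\M$. Thus $\|\xi\|_x=\|G_x^{1/2}\xi\|_F$. We write $\grad f$ for the Riemannian gradient and $R_x$ for a retraction~\cite{boumal}. On quotients we compute with representatives, as in~\cite{imuon}.

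A norm $\varphi$ on $\RR^{p\times q}$ is unitarily invariant if $\varphi(PZQ)=\varphi(Z)$ for all orthogonal $P,Q$. The dual of any norm $\varphi$ is $\varphi^\circ(H)=\max_{\varphi(Z)\le1}\inner{Z}{H}$.

\subsection{Muon and norm-constrained optimizers}\label{sec:muon}
Summing a descent inequality with an error term is the standard way to analyze normalized methods; see Cutkosky and Mehta~\cite{cutkosky} for normalized SGD and Pethick et al.~\cite{pethick} for general LMOs. Li et al.~\cite{imuon}, the closest work, run this argument three times. Appendix~\ref{app:rates} is the same argument run once, and we claim no new idea there. Solonko et al.~\cite{solonko} solve the joint spectral LMO on the Stiefel manifold and prove convergence for that norm and manifold.

\subsection{Symmetry and unitarily invariant norms}\label{sec:symmetry}
The unconstrained maximizers are the subgradients of $\varphi^\circ$, whose description through singular values is classical~\cite{lewis,watson}. The usual derivation relies on the trace inequality, as in the recent treatment of Noferini and Poloni~\cite[Lemma~2.18]{noferini}. Derivations by variational analysis appear in~\cite{drusvyatskiy,sendov}. One can also diagonalize a maximizer by averaging over sign changes, after which null directions and ties need further steps.

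Our argument combines two older devices. The shortest point of an invariant convex set is used as a fixed point in the proof of the mean ergodic theorem by Alaoglu and Birkhoff~\cite{alaoglu}. Reflecting in an eigenvector is the proof of the transfer theorem for isotropic tensor functions in continuum mechanics~\cite{gurtin}. We apply a two-sided version of the second device to the point supplied by the first.

\section{The intrinsic LMO}\label{sec:lmo}

We recall the oracle and the structural hypothesis of~\cite{imuon}, and then state the one matrix fact that the rates require.

\subsection{LMO formulation}
Given a radius $\tau>0$, the iMuon direction at $x$ is any
\begin{equation}\label{eq:lmo}
\xi^*\in\argmax_{\xi\in T_x\M,\ \varphi(G_x^{1/2}\xi)\le\tau} g_x(\xi,\grad f(x)).
\end{equation}
Put $\cZ_x=G_x^{1/2}T_x\M$ and $H=G_x^{1/2}\grad f(x)\in\cZ_x$. In the variable $Z=G_x^{1/2}\xi/\tau$, problem~\eqref{eq:lmo} maximizes $\inner{Z}{H}$ over the unit $\varphi$-ball of $\cZ_x$.

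\begin{definition}[{\cite[Definitions~3.2 and~3.3]{imuon}}]\label{def:structure}
Say that a diagonal matrix $D$ \emph{respects the ties} of a diagonal matrix $\Sigma$ if $\Sigma_{ii}=\Sigma_{jj}$ implies $D_{ii}=D_{jj}$. A subspace $\cS\subseteq\RR^{p\times q}$ is
\begin{itemize}[leftmargin=0.3in]
\item \emph{SV-invariant} if, whenever $U\Sigma V^\top\in\cS$ is a compact singular value decomposition (SVD), $\cS$ contains $UDV^\top$ for all nonnegative $D$ that respect the ties of $\Sigma$;
\item \emph{$\varphi$-contractive} if the orthogonal projection $P_\cS$ does not increase $\varphi$.
\end{itemize}
\end{definition}
The word ``nonnegative'' may be dropped, because $\cS$ is a subspace and the positive and negative parts of $D$ also respect the ties.

The following assumption covers both the joint LMO ($k=1$) and the product LMO of~\cite{imuon}.

\begin{assumption}[Structure]\label{ass:structure}
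The ambient space is $\prod_{i=1}^k\RR^{p_i\times q_i}$, with norm $\varphi(Z)=\max_i\varphi_i(Z_i)$ and each $\varphi_i$ unitarily invariant. For every $x$, the space $\cZ_x$ is a product of subspaces $\cS_i\subseteq\RR^{p_i\times q_i}$, each SV-invariant or $\varphi_i$-contractive.
\end{assumption}

\subsection{The shortest maximizer}
The maximizers of $\inner{\cdot}{H}$ over a norm ball form a nonempty compact convex set. Exactly one of them therefore has least Frobenius norm, and we call it the \emph{shortest maximizer}.

\begin{proposition}[Shortest maximizer]\label{prop:shortest}
Let $\varphi$ be a unitarily invariant norm on $\RR^{p\times q}$, let $H=U\Sigma V^\top$ be a compact SVD, and let $W$ be the shortest maximizer of $\inner{\cdot}{H}$ over $\{Z\in\RR^{p\times q}:\varphi(Z)\le1\}$. Then:
\begin{enumerate}
\item[(i)] $W=UDV^\top$ for a diagonal $D$ that respects the ties of $\Sigma$;
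\item[(ii)] $W$ lies in every SV-invariant or $\varphi$-contractive subspace $\cS$ that contains $H$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:shortest} contains the proof. The proposition also recovers the closed form of~\cite[Proposition~3.4]{imuon}, which the rates no longer depend on.

\begin{corollary}[Closed form]\label{cor:closed}
Let Assumption~\ref{ass:structure} hold with $k=1$. If $Z^*$ is any maximizer of $\inner{Z}{H}$ subject only to $\varphi(Z)\le\tau$, then $G_x^{-1/2}P_{\cZ_x}Z^*$ solves~\eqref{eq:lmo}. Given a compact SVD $H=U\diag(\sigma)V^\top$, one may take $Z^*=U\diag(z^*)V^\top$, where $z^*$ is any maximizer of $\inner{z}{\sigma}$ subject to $\varphi(z):=\varphi(U\diag(z)V^\top)\le\tau$. Some such $z^*$ respects the ties of $\sigma$, and every such choice gives $Z^*\in\cZ_x$ when $\cZ_x$ is SV-invariant.
\end{corollary}

The corollary is proved in Appendix~\ref{app:closed}.

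\section{Application to matrix manifolds}\label{sec:manifolds}

We next check Assumption~\ref{ass:structure} on the four manifolds of~\cite{imuon} and compute the constant in the rates,
\[
C_\varphi=\sup\{\|Z\|_F^2:\ x\in\M,\ Z\in\cZ_x,\ \varphi(Z)\le1\}\in(0,\infty).
\]

\textbf{Scaled tangent spaces.} Since $G_x^{1/2}$ is a bijection of $T_x\M$, the spaces $\cZ_x$ are the usual tangent spaces, listed below. The fixed-rank manifold is written in its two factors. On the Stiefel manifold the coordinates are $(X^\top\xi,X_\perp^\top\xi)$, where $[X,X_\perp]$ is orthogonal.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Manifold & $\cZ_x$ & $C_\varphi$ for the spectral norm\\
\midrule
Fixed-rank $\M_r$ & $\RR^{m\times r}\times\RR^{r\times n}$ & $2r$\\
SPD $S_{++}^n$ & $\mathrm{Sym}(n)$ & $n$\\
Stiefel $\mathrm{St}(m,r)$ & $\mathrm{Skew}(r)\times\RR^{(m-r)\times r}$ & $2\lfloor r/2\rfloor+\min(m-r,r)$\\
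Grassmann $\mathrm{Gr}(m,r)$ & $\{Z\in\RR^{m\times r}:X^\top Z=0\}$ & $\min(m-r,r)$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Contractivity.} The projection onto each block is $Y\mapsto(Y+Y')/2$, where $Y'$ is one of $Y$, $Y^\top$, $-Y^\top$, and $(I-2XX^\top)Y$. In each case $Y'$ has the singular values of $Y$. By the triangle inequality, every block is contractive for every unitarily invariant norm. This is the argument that~\cite[Lemma~D.1]{imuon} gives for the skew block.

\textbf{The constant.} If $\|Z\|_2\le1$, then $\|Z\|_F^2\le\rank Z$. Summing over blocks bounds $C_\varphi$ by the last column, since a skew-symmetric matrix of odd order is singular. Equality holds for rectangular identity matrices (multiplied by $X_\perp$ on the Grassmann manifold) and, in the skew block, for a direct sum of copies of $\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$, padded with zeros if $r$ is odd. The Frobenius and nuclear norms dominate $\|\cdot\|_F$, so for them $C_\varphi\le k\le2$.

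\section{Convergence}\label{sec:convergence}

We now state the two theorems of~\cite{imuon}. The iteration is $x_{t+1}=R_{x_t}(-\eta_t\xi_t)$, where $\xi_t$ is any solution of~\eqref{eq:lmo} at $x_t$. Set
\[
H_t=G_{x_t}^{1/2}\grad f(x_t),\qquad \Delta_0=f(x_0)-f^*,\qquad c=\sqrt{2\Delta_0/(LC_\varphi)},
\]
with $L$ as below. We take $\Delta_0>0$, since otherwise $H_0=0$.

\begin{assumption}[Retraction smoothness]\label{ass:smooth}
For some $L,\overline\eta>0$, the inequality
\[
f(R_x(-\eta\xi))\le f(x)-\eta\,g_x(\xi,\grad f(x))+\tfrac{L}{2}\eta^2\|\xi\|_x^2
\]
holds whenever $x\in\M$, $\xi\in T_x\M$, and $0<\eta\le\overline\eta$. All step sizes used are at most $\overline\eta$.
\end{assumption}

\begin{theorem}[Deterministic iMuon {\cite[Theorem~5.3]{imuon}}]\label{thm:det}
Let Assumptions~\ref{ass:structure} and~\ref{ass:smooth} hold. If $\eta_t=c/(\tau\sqrt T)$, then
\[
\min_{t\le T}\varphi^\circ(H_t)\le\sqrt{2LC_\varphi\Delta_0/T}.
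\]
If $\eta_t=c/(\tau\sqrt{t+1})$, then for every $T\ge2$,
\[
\min_{t\le T}\varphi^\circ(H_t)\le\frac{\Delta_0(2+\ln T)}{2c(\sqrt T-1)}.
\]
\end{theorem}

\begin{remark}[The structural hypothesis]
In~\cite{imuon}, Assumption~\ref{ass:structure} is not repeated in the theorem, but enters its proof through Proposition~3.4 there. It cannot be omitted. Let $N=\diag(1,\frac14,\dots,\frac14)\in\RR^{17\times17}$, so that $\|N\|_2=1$, $\|N\|_F^2=2$, and $\|N\|_*=5$. Take $\M=\Span(N)$, $G_x=I$, $R_x(\xi)=x+\xi$, $\varphi=\|\cdot\|_2$, $f=\frac12\|\cdot\|_F^2$, and $x_0=N$. Then $L=\Delta_0=c=1$ and $C_\varphi=2$. With $T=2$, the constant step gives $x_1=(1-1/\sqrt2)N$ and $x_2=(1-\sqrt2)N$. Hence $\min_{t\le2}\|H_t\|_*=5(1-1/\sqrt2)>1.46$, which exceeds the bound $\sqrt2$.
\end{remark}

Stochastic iMuon replaces $\grad f(x_t)$ in~\eqref{eq:lmo} by a random tangent vector. We denote the image of this vector under $G_{x_t}^{1/2}$ by $\widetilde H_t$.

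\begin{assumption}[Noise]\label{ass:noise}
For all $t$, $\EE[\varphi^\circ(\widetilde H_t-H_t)^2\mid x_0,\dots,x_t]\le\sigma_\varphi^2$.
\end{assumption}

\begin{theorem}[Stochastic iMuon {\cite[Theorem~5.7]{imuon}}]\label{thm:sto}
Let Assumptions~\ref{ass:structure}, \ref{ass:smooth}, and~\ref{ass:noise} hold. If $\eta_t=c/(\tau\sqrt{t+1})$, then for every $T\ge1$,
\[
\min_{t\le T}\EE[\varphi^\circ(H_t)]\le\sqrt{LC_\varphi\Delta_0/2}\;\frac{2+\ln T}{\sqrt T}+2\sigma_\varphi .
\]
\end{theorem}

The two theorems are proved together in Appendix~\ref{app:rates}. Inserting the values of $C_\varphi$ from Section~\ref{sec:manifolds} gives the rates on the four manifolds, including $2\sqrt{Lr\Delta_0/T}$ for the spectral norm with constant step on $\M_r$.

\section{Conclusion}

The iMuon rates rest on one matrix fact: the dual norm of the scaled gradient is attained inside the scaled tangent space. The shortest maximizer attains it there under either structural hypothesis, for the same reason in both cases, namely its uniqueness. After that, the Euclidean descent argument applies unchanged.

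\appendix

\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop:shortest}}\label{app:shortest}

\begin{proof}
Let $\Lambda$ be a self-adjoint linear map on $\RR^{p\times q}$ that fixes $H$ and increases neither $\varphi$ nor $\|\cdot\|_F$. Since $\inner{\Lambda W}{H}=\inner{W}{H}$, the matrix $\Lambda W$ is a maximizer no longer than $W$. By uniqueness,
\begin{equation}\label{eq:fixed}
\Lambda W=W.
\end{equation}

\emph{Part (i).} Write $J_a=I-2aa^\top/\|a\|^2$ for the reflection along a vector $a\ne0$, and put $J_0=I$. Let $v$ be an eigenvector of $H^\top H$. Then $H$ maps $v^\perp$ into $(Hv)^\perp$, so $J_{Hv}HJ_v$ agrees with $H$ both on $v$ and on $v^\perp$. Thus~\eqref{eq:fixed} applies to $\Lambda Z=J_{Hv}ZJ_v$. Evaluating it at $v$ gives $J_{Hv}Wv=-Wv$, that is,
\[
Wv\in\Span(Hv).
\]
Hence $W$ vanishes on $\ker H$, and $Wv_i=d_iu_i$ for scalars $d_i$, where $u_i,v_i$ are the columns of $U,V$. So $W=U\diag(d)V^\top$. If $\Sigma_{ii}=\Sigma_{jj}$, we may take $v=v_i+v_j$. This gives $d_iu_i+d_ju_j\in\Span(u_i+u_j)$, so $d_i=d_j$.

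\emph{Part (ii).} If $\cS$ is SV-invariant, use~(i). If $\cS$ is $\varphi$-contractive, use~\eqref{eq:fixed} with $\Lambda=P_\cS$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:det} and~\ref{thm:sto}}\label{app:rates}

\begin{proof}
In the deterministic case, set $\widetilde H_t=H_t$ and $\sigma_\varphi=0$. Write $\eta_t=cw_t/\tau$, $Z_t=G_{x_t}^{1/2}\xi_t/\tau$, and $e_t=\varphi^\circ(\widetilde H_t-H_t)$.

\emph{Step 1: Progress of the oracle.} The unit $\varphi$-ball is the product of the unit balls of the blocks. Proposition~\ref{prop:shortest}(ii), applied in each block, therefore gives $W_t\in\cZ_{x_t}$ with $\varphi(W_t)\le1$ and $\inner{W_t}{H_t}=\varphi^\circ(H_t)$. Since $W_t$ is feasible for the oracle, $\inner{W_t-Z_t}{\widetilde H_t}\le0$. Hence
\[
\varphi^\circ(H_t)-\inner{Z_t}{H_t}=\inner{W_t-Z_t}{H_t}\le\inner{W_t-Z_t}{H_t-\widetilde H_t}\le2e_t .
\]

\emph{Step 2: Summation.} We have $g_{x_t}(\xi_t,\grad f(x_t))=\tau\inner{Z_t}{H_t}$, $\|\xi_t\|_{x_t}^2\le\tau^2C_\varphi$, and $Lc^2C_\varphi/2=\Delta_0$. So Assumption~\ref{ass:smooth} yields
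\[
cw_t\bigl(\varphi^\circ(H_t)-2e_t\bigr)\le f(x_t)-f(x_{t+1})+\Delta_0w_t^2 .
\]
Sum over $0\le t<T$, use $f(x_T)\ge f^*$, and then take expectations. As $\EE[e_t]\le\sigma_\varphi$ by Jensen's inequality,
\begin{equation}\label{eq:master}
\min_{t<T}\EE[\varphi^\circ(H_t)]\le\frac{\Delta_0}{c}\cdot\frac{1+\sum_{t<T}w_t^2}{\sum_{t<T}w_t}+2\sigma_\varphi,
\qquad\text{where}\quad\frac{\Delta_0}{c}=\sqrt{\frac{LC_\varphi\Delta_0}{2}} .
\end{equation}
For $w_t=1/\sqrt T$, the quotient of sums in~\eqref{eq:master} equals $2/\sqrt T$. For $w_t=1/\sqrt{t+1}$, its numerator is at most $2+\ln T$ and its denominator is at least $\max\{2(\sqrt T-1),\sqrt T\}$. These are the three bounds.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:closed}}\label{app:closed}

\begin{proof}
Let $\cS=\cZ_x$. By Proposition~\ref{prop:shortest}(ii), the dual of the norm $\varphi|_\cS$ on $\cS$ is $\varphi^\circ|_\cS$. A norm is the dual of its dual, so for every matrix $Y$,
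\[
\varphi(P_\cS Y)=\max\{\inner{Y}{A}:A\in\cS,\ \varphi^\circ(A)\le1\}\le\varphi(Y).
\]
Thus $\cS$ is $\varphi$-contractive under either hypothesis. The matrix $P_\cS Z^*$ is therefore feasible, and it is optimal because $\inner{P_\cS Z^*}{H}=\inner{Z^*}{H}$.

The vector problem is the unconstrained matrix problem restricted to the matrices $U\diag(z)V^\top$. By Proposition~\ref{prop:shortest}(i), these include the maximizer $\tau W$, whose diagonal respects the ties. So the two problems have the same value, and a solution that respects the ties exists. The last assertion follows from Definition~\ref{def:structure}.
\end{proof}

\end{document}
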